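# Short proofs for KYP lemma based $\mathcal H_2$-optimal passivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivation method KLAP of Nicodemus, Voigt, Gugercin, and Unger tests its iterates with the following theorem: if the symmetric part of the feedthrough term is positive definite and the Kalman-Yakubovich-Popov (KYP) inequality has exactly one solution, then the output matrix lies on the boundary of the passivating output matrices. We derive this theorem from a single matrix identity, without Riccati equations, Schur complements, or frequency-domain arguments. We also give short proofs of the two other theorems behind the method, namely the gradient formula and the existence and uniqueness of the optimal passive system. The further claim that all local minimizers are global when there is no feedthrough is false. We give a counterexample and prove a corrected statement for every admissible feedthrough term.

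**Keywords:** passivity, passivation, KYP inequality, Lur'e equations, local minimizers

**AMS subject classification:** 15A39, 90C26, 93C05

## 1. Introduction

A model of a passive circuit or mechanical structure may lose its passivity when it is reduced or fitted to data. A common repair is to change its output matrix as little as possible [6]. Nicodemus, Voigt, Gugercin, and Unger [9] turn this repair into an unconstrained optimization problem. This note simplifies their analysis.

Consider the system

$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t) \tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{m\times n}$, and $D\in\mathbb R^{m\times m}$. As in [9], we assume throughout that $A$ is Hurwitz and that $D+D^{\mathsf T}\succeq0$. The *feasible set* is

$$
\widehat{\mathcal C}:=\bigl\{\widehat C\in\mathbb R^{m\times n}\;\big|\;(A,B,\widehat C,D)\text{ is passive}\bigr\}.
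$$

The passivation problem asks for the $\widehat C\in\widehat{\mathcal C}$ whose system is closest to (1.1) in the $\mathcal H_2$-norm.

Three theorems are proved in [9]. We take the boundary theorem [9, Thm. 3.10], stated in the abstract above, as the main one, and we reprove all three at full strength. The idea for the boundary theorem is to examine just one direction. Let $Z$ solve $A^{\mathsf T}Z+ZA=-I_n$. If $\widehat C$ can be moved in the direction $-B^{\mathsf T}Z$ without losing passivity, then its KYP inequality has a strict solution, and hence many solutions.

The contributions of this note are as follows.

1. We prove the boundary theorem in a few lines and remove its assumption $\widehat C\ne0$ (Theorem 3.4). The proof depends only on Section 2.1.
2. We obtain the gradient formula [9, Thm. 3.2] from the chain rule, and the solvability theorem [9, Thm. 3.4] from a trace identity (Theorems 3.1 and 3.2). The latter needs low-rank solutions of the KYP inequality. Their existence is quoted in [9] and proved here (Proposition 2.2).
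3. We disprove [9, Prop. 3.7] on local minimizers (Example 3.3) and prove a replacement (Proposition 3.6).

Apart from elementary linear algebra and analysis, the only result we quote is the description of passivity by a matrix inequality (Theorem 2.1).

### 1.1. Literature review and state-of-the-art

The theory of the KYP inequality and its extremal solutions goes back to Willems [12, 13]; see [4, Ch. 3] for a survey. We know of two earlier routes to the boundary theorem.

The first is the proof in [9]. It perturbs $\widehat C$ and the solution along a line, takes a Schur complement, and uses that the unperturbed solution satisfies the algebraic Riccati equation. It then treats two cases, according to whether the quadratic term vanishes.

The second follows from classical results. At an interior point of $\widehat{\mathcal C}$, a scaling argument shows that the Popov function is uniformly positive definite on the imaginary axis. One then applies the strict frequency-domain KYP lemma [10] or, for minimal systems, Willems' result that the extremal solutions have a positive definite difference; see [12] and [2, Cor. 1]. On this route, the quoted theorem does the work.

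Our proof needs neither Riccati theory nor a frequency-domain theorem, because it writes down a strict solution. Adding a Lyapunov solution to make a matrix inequality strict is a familiar device. The point here is that its off-diagonal effect is absorbed exactly by a shift of $\widehat C$.

The other arguments also have precedents. Adjoint Lyapunov equations are the usual tool for $\mathcal H_2$ gradients [14], and [9] uses them too. Low-rank solutions of the KYP inequality are classical [11, 12]. Finding them by optimizing a trace is known from semidefinite programming [1], and we replace the duality argument used there by a rank-one perturbation. Proposition 3.6 follows the principle that local minimality passes through a parameterization wherever the parameterization is open [8]. Non-global local minimizers of related sum-of-squares factorizations are studied in [3, 7].

### 1.2. Organization of the manuscript

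Section 2 recalls the KYP inequality and derives the parameterization of the feasible set. Section 3.1 treats the gradient and solvability. Section 3.2 contains the boundary theorem and the results on local minimizers. Section 4 concludes.

### 1.3. Notation

All matrices are real. We write $X\succeq0$ and $X\succ0$ for symmetric positive semi-definite and positive definite matrices, respectively. We set $\langle U,V\rangle:=\operatorname{tr}(U^{\mathsf T}V)$ and denote the induced norm by $\|\cdot\|$. Throughout, $M:=(D+D^{\mathsf T})^{1/2}$.

## 2. Preliminaries and parameterization of passivity

### 2.1. Passive systems and the KYP inequality

Since $A$ is Hurwitz, the Lyapunov operator $\mathcal L(X):=A^{\mathsf T}X+XA$ is invertible, with

$$
\mathcal L^{-1}(-Q)=\int_0^\infty e^{A^{\mathsf T}t}Qe^{At}\,\mathrm dt. \tag{2.1}
$$

In particular, $-\mathcal L(X)\succeq0$ implies $X\succeq0$. We fix

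$$
Z:=\mathcal L^{-1}(-I_n).
$$

A system is *passive* if there is a function $\mathcal H\colon\mathbb R^n\to[0,\infty)$ such that $\mathcal H(x(t_2))-\mathcal H(x(t_1))\le\int_{t_1}^{t_2}u^{\mathsf T}y\,\mathrm dt$ along every trajectory and for all $t_1\le t_2$. The *KYP inequality* for $\widehat C$ is

$$
\mathcal W(\widehat C,X):=
\begin{bmatrix}
-\mathcal L(X)&\widehat C^{\mathsf T}-XB\\
\widehat C-B^{\mathsf T}X&D+D^{\mathsf T}
\end{bmatrix}\succeq0. \tag{2.2}
$$

Its upper left block forces every solution to satisfy $X\succeq0$.

**Theorem 2.1** ([13]; see [5] for systems that need not be minimal). *We have $\widehat C\in\widehat{\mathcal C}$ if and only if (2.2) has a solution $X$.*

Because $\mathcal W$ is affine in $(\widehat C,X)$, the set $\widehat{\mathcal C}$ is convex.

### 2.2. Parameterization of passivity via low-rank solutions

Following [9], for $L\in\mathbb R^{n\times m}$ we set

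$$
X(L):=\mathcal L^{-1}(-LL^{\mathsf T}),\qquad
\widehat C(L):=B^{\mathsf T}X(L)+ML^{\mathsf T}.
$$

Comparing blocks gives

$$
\mathcal W(\widehat C,X)=\begin{bmatrix}L\\M\end{bmatrix}\begin{bmatrix}L\\M\end{bmatrix}^{\mathsf T}
\quad\Longleftrightarrow\quad
X=X(L)\ \text{ and }\ \widehat C=\widehat C(L). \tag{2.3}
$$

Thus every $\widehat C(L)$ is feasible. For the converse, recall that two matrices of equal size with $F_1F_1^{\mathsf T}=F_2F_2^{\mathsf T}$ satisfy $F_2=F_1U$ for some orthogonal $U$.

**Proposition 2.2.** *If $\mathcal W(\widehat C,X_0)\succeq0$, then there is $L\in\mathbb R^{n\times m}$ with $\widehat C(L)=\widehat C$ and $\operatorname{tr}X(L)\le\operatorname{tr}X_0$. In particular, the range of $L\mapsto\widehat C(L)$ is $\widehat{\mathcal C}$.*

*Proof.* Call a pair $(X,\mu)$ admissible if $X$ is symmetric, $\mu\ge0$, and

$$
V(X,\mu):=\mathcal W(\widehat C,X)+\mu I_{n+m}\succeq0.
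$$

The upper left block of $V(X,\mu)$ is $-\mathcal L(X+\mu Z)$, so admissible pairs satisfy $X+\mu Z\succeq0$. For integers $k\ge1$, put

$$
f_k(X,\mu):=\operatorname{tr}(X+\mu Z)+k\mu.
$$

The admissible pairs with $f_k\le\operatorname{tr}X_0$ form a closed set that contains $(X_0,0)$ and is bounded uniformly in $k$. Hence $f_k$ has a minimizer $(X_k,\mu_k)$ among all admissible pairs. The sequence $(X_k)$ is bounded, and $\mu_k\le\operatorname{tr}X_0/k$.

We claim that $V_k:=V(X_k,\mu_k)$ has rank at most $m$. Otherwise, by counting dimensions, its range contains a vector $a=\left[\begin{smallmatrix}v\\0\end{smallmatrix}\right]$ with $0\ne v\in\mathbb R^n$. Since $a$ lies in the range of $V_k\succeq0$, we can rescale it so that $aa^{\mathsf T}\preceq V_k$. With $b:=\begin{bmatrix}A&B\end{bmatrix}^{\mathsf T}v$, we get

$$
\begin{aligned}
V\bigl(X_k-tvv^{\mathsf T},\,\mu_k+t^2\|b\|^2\bigr)
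&=V_k+t(ab^{\mathsf T}+ba^{\mathsf T})+t^2\|b\|^2I_{n+m}\\
&\succeq(a+tb)(a+tb)^{\mathsf T}\succeq0.
\end{aligned}
$$

The perturbed pair is therefore admissible. It changes $f_k$ by $-t\|v\|^2+\mathcal O(t^2)$, which contradicts minimality for small $t>0$.

An accumulation point $X$ of $(X_k)$ now satisfies $\operatorname{tr}X\le\operatorname{tr}X_0$, and $\mathcal W(\widehat C,X)$ is positive semi-definite of rank at most $m$. Write $\mathcal W(\widehat C,X)=FF^{\mathsf T}$ with $F\in\mathbb R^{(n+m)\times m}$. The lower $m\times m$ block $N$ of $F$ satisfies $NN^{\mathsf T}=MM^{\mathsf T}$. After multiplying $F$ from the right by an orthogonal matrix, we have $N=M$, and (2.3) applies. ∎

## 3. $\mathcal H_2$-optimal passivation

The unconstrained problem of [9] is

$$
\min_{L\in\mathbb R^{n\times m}}\mathcal J(L),\qquad
\mathcal J(L):=\frac1{2\pi}\int_{-\infty}^{\infty}\bigl\|(C-\widehat C(L))(\mathrm i\omega I_n-A)^{-1}B\bigr\|_{\mathrm F}^2\,\mathrm d\omega, \tag{3.1}
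$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Let $\mathcal P:=\int_0^\infty e^{At}BB^{\mathsf T}e^{A^{\mathsf T}t}\,\mathrm dt$ be the controllability Gramian. It is positive definite exactly when $(A,B)$ is controllable.

### 3.1. Gradient computation and solvability

**Theorem 3.1** ([9, Thm. 3.2]). *The function $\mathcal J$ is differentiable. With $E:=C-\widehat C(L)$, we have*

$$
\mathcal J(L)=\operatorname{tr}(E\mathcal PE^{\mathsf T}),\qquad
\nabla\mathcal J(L)=2\mathcal XL-2\mathcal PE^{\mathsf T}M,
$$

*where $\mathcal X$ is the unique solution of $A\mathcal X+\mathcal XA^{\mathsf T}=BE\mathcal P+\mathcal PE^{\mathsf T}B^{\mathsf T}$.*

*Proof.* Plancherel's theorem gives $\mathcal J(L)=\int_0^\infty\|Ee^{At}B\|^2\,\mathrm dt=\operatorname{tr}(E\mathcal PE^{\mathsf T})$, which is a polynomial in $L$. Let $X'$ be the derivative of $X(L)$ in a direction $H$, so that $\mathcal L(X')=-HL^{\mathsf T}-LH^{\mathsf T}$. Both $X'$ and $\mathcal X$ are symmetric. The derivative of $\mathcal J$ in the direction $H$ is therefore

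$$
\begin{aligned}
-2\langle E\mathcal P,\,B^{\mathsf T}X'+MH^{\mathsf T}\rangle
&=-\langle A\mathcal X+\mathcal XA^{\mathsf T},X'\rangle-2\langle\mathcal PE^{\mathsf T}M,H\rangle\\
&=-\langle\mathcal X,\mathcal L(X')\rangle-2\langle\mathcal PE^{\mathsf T}M,H\rangle\\
&=\langle2\mathcal XL-2\mathcal PE^{\mathsf T}M,\,H\rangle. \qquad ∎
\end{aligned}
$$

This avoids the error system of order $2n$, the expansion of $\mathcal J$, and the three auxiliary Lyapunov equations used in [9].

**Theorem 3.2** ([9, Thm. 3.4]). *If $(A,B)$ is controllable, then (3.1) has a minimizer, and all minimizers give the same matrix $\widehat C(L)$.*

*Proof.* By (2.1),

$$
\operatorname{tr}\bigl(\widehat C(L)B\bigr)=\operatorname{tr}(L^{\mathsf T}\mathcal PL)+\operatorname{tr}(ML^{\mathsf T}B).
$$

Since $\mathcal P\succ0$, the right-hand side tends to infinity as $\|L\|\to\infty$. So do $\|\widehat C(L)\|$ and $\mathcal J(L)$, and hence a minimizer exists. By Proposition 2.2, for every minimizer $L$ the matrix $\widehat C(L)$ minimizes the strictly convex function $\widehat C\mapsto\operatorname{tr}\bigl((C-\widehat C)\mathcal P(C-\widehat C)^{\mathsf T}\bigr)$ over the convex set $\widehat{\mathcal C}$. There is at most one such matrix. ∎

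### 3.2. Local minimizers and the boundary of the feasible set

#### 3.2.1. Case $M=0$

According to [9, Prop. 3.7], every local minimizer of (3.1) is global when $M=0$. The argument given there writes a convex combination of $L_1L_1^{\mathsf T}$ and $L_2L_2^{\mathsf T}$ as $LL^{\mathsf T}$ with $L\in\mathbb R^{n\times m}$. Such a combination can have rank larger than $m$, and the statement itself fails.

**Example 3.3.** Let

$$
A=\begin{bmatrix}0&1&0\\-1&0&1\\0&-1&-1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\2\end{bmatrix},\qquad
C=\begin{bmatrix}-9&-4&85\end{bmatrix},\qquad D=0.
$$

The characteristic polynomial $s^3+s^2+2s+1$ of $A$ is Hurwitz. Since $2(A+A^{\mathsf T})+BB^{\mathsf T}=0$, we have $\mathcal P=2I_3$, so the system is controllable. For $L=[l_1,l_2,l_3]^{\mathsf T}$, the entries $(1,1)$, $(2,2)$, $(3,3)$, and $(1,3)$ of $-\mathcal L(X)=LL^{\mathsf T}$ read

$$
2x_{12}=l_1^2,\quad 2(x_{23}-x_{12})=l_2^2,\quad 2(x_{33}-x_{23})=l_3^2,\quad x_{13}+x_{23}-x_{12}=l_1l_3.
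$$

Consequently,

$$
\widehat C(L)=\begin{bmatrix}2l_1l_3-l_2^2&\;l_1^2+l_2^2&\;l_1^2+l_2^2+l_3^2\end{bmatrix}.
$$

The second entry is never negative, so the given system is not passive by Proposition 2.2. Moreover,

$$
\mathcal J(L)=2(2l_1l_3-l_2^2+9)^2+2(l_1^2+l_2^2+4)^2+2(l_1^2+l_2^2+l_3^2-85)^2.
$$

Expanding at $L^\star=[6,0,-2]^{\mathsf T}$ gives

$$
\mathcal J(L^\star+h)=7700+12(7h_1-3h_3)^2+40h_2^2+32h_3^2+\mathcal O(\|h\|^3).
$$

Thus $L^\star$ is a strict local minimizer. It is not global, because $\mathcal J([0,0,9]^{\mathsf T})=226$.

#### 3.2.2. Case $M\succ0$

We now prove the main theorem. Its hypothesis is also written $X_{\min}=X_{\max}$ in [9], where $X_{\min}$ and $X_{\max}$ are the minimal and maximal solutions of (2.2).

**Theorem 3.4** ([9, Thm. 3.10]). *Let $D+D^{\mathsf T}\succ0$ and $\widehat C\in\widehat{\mathcal C}$. If the KYP inequality (2.2) has only one solution, then $\widehat C$ lies on the boundary of $\widehat{\mathcal C}$.*

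*Proof.* Suppose that $\widehat C$ is an interior point. Then $\widehat C-\varepsilon B^{\mathsf T}Z\in\widehat{\mathcal C}$ for some $\varepsilon>0$, so Theorem 2.1 gives $X$ with $\mathcal W(\widehat C-\varepsilon B^{\mathsf T}Z,X)\succeq0$. Since $\mathcal L(Z)=-I_n$,

$$
\mathcal W(\widehat C,\,X+\varepsilon Z)
=\mathcal W(\widehat C-\varepsilon B^{\mathsf T}Z,\,X)
+\begin{bmatrix}\varepsilon I_n&0\\0&0\end{bmatrix}. \tag{3.2}
$$

The quadratic form of this matrix at $(x,u)$ is at least $\varepsilon\|x\|^2$, and it equals $u^{\mathsf T}(D+D^{\mathsf T})u$ when $x=0$. The matrix is therefore positive definite. By continuity, every symmetric matrix near $X+\varepsilon Z$ solves (2.2), which contradicts uniqueness. ∎

**Remark 3.5.** Conversely, if $\mathcal W(\widehat C,X)\succ0$, then the same $X$ solves the KYP inequality for all output matrices near $\widehat C$. For $D+D^{\mathsf T}\succ0$, the proof thus gives a full characterization: a feasible $\widehat C$ lies on the boundary if and only if (2.2) has no strict solution.

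#### 3.2.3. Arbitrary $M$

In [9], the boundary theorem is used to recognize global minimizers through convexity. That step needs local optimality with respect to $\widehat C$, whereas the algorithm provides local optimality with respect to $L$. The next result closes this gap and also replaces [9, Prop. 3.7].

**Proposition 3.6.** *Let $L^\star$ be a local minimizer of (3.1). Suppose that $X(L^\star)\preceq X$ for every solution $X$ of the KYP inequality for $\widehat C(L^\star)$, which holds in particular if the solution is unique. Then $L^\star$ is a global minimizer.*

*Proof.* Suppose that $\mathcal J(\widetilde L)<\mathcal J(L^\star)$ for some $\widetilde L$. For $\theta\in(0,1)$, the pair

$$
(\widehat C_\theta,X_\theta):=(1-\theta)\bigl(\widehat C(L^\star),X(L^\star)\bigr)+\theta\bigl(\widehat C(\widetilde L),X(\widetilde L)\bigr)
$$

satisfies (2.2). Proposition 2.2 gives $L_\theta$ with $\widehat C(L_\theta)=\widehat C_\theta$ and $\operatorname{tr}X(L_\theta)\le\operatorname{tr}X_\theta$. The error is convex in $\widehat C$, so $\mathcal J(L_\theta)<\mathcal J(L^\star)$.

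The matrices $X(L_\theta)\succeq0$ have bounded trace, and $L_\theta L_\theta^{\mathsf T}=-\mathcal L(X(L_\theta))$. Hence the $L_\theta$ are bounded, and $L_{\theta_j}\to L_0$ along some sequence $\theta_j\to0$. The limit satisfies

$$
\widehat C(L_0)=\widehat C(L^\star),\qquad \operatorname{tr}X(L_0)\le\operatorname{tr}X(L^\star).
$$

By assumption, $X(L^\star)\preceq X(L_0)$, so these two matrices are equal. By (2.3), there is an orthogonal $U$ with $L_0U=L^\star$ and $MU=M$. The second equality gives $\widehat C(LU)=\widehat C(L)$ for all $L$. Thus $L_{\theta_j}U\to L^\star$ while $\mathcal J(L_{\theta_j}U)<\mathcal J(L^\star)$, which contradicts local minimality. ∎

## 4. Conclusions

The boundary theorem of [9] follows from the identity (3.2), which also characterizes the feasible boundary points. The gradient formula and the solvability theorem have similarly short proofs, and none of the three needs Riccati equations. A vanishing feedthrough term does not exclude non-global local minimizers. For every admissible feedthrough term, however, a local minimizer is global whenever it yields the minimal solution of its KYP inequality.
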